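# Social Welfare in Bandits with Few Phases: What Is a Stopping Rule Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-mean regret judges a bandit algorithm by a power mean of the expected rewards of its $T$ users. Sarkar, Pandey and Ray Chowdhury control it with a non-adaptive exploration phase that ends at a data-dependent time. They single out this stopping rule as the key ingredient, and suggest that stricter fairness has an unavoidable price. We determine how far both ideas go for algorithms with $B$ non-adaptive phases.

For every $p\le1$, with enough arms and a long horizon, we find the minimax regret up to logarithmic factors in three models: phase ends are fixed, announced when the phase starts, or stopping times. The models have the same rate for average and Nash regret. For $p<0$ they can differ by powers of the number of arms. With fixed ends, every $p<0$ has a price. With announced ends, fairness is free exactly when $|p|\le3-2^{2-B}$. With stopping times, it is free exactly when $|p|\le3\cdot2^{B-1}-4$. We also show that $O(\log\log T)$ fixed phases attain the optimal fully sequential rate for every $p$ except $p=-1$, where nearly exponentially more can be necessary.

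## 1 Introduction

In a stochastic bandit problem, a learner serves $T$ users in turn and gives each one of $k$ arms. Average regret measures the arithmetic mean of their expected rewards, so it tolerates very poor treatment of early users. Barman et al. (2023) replaced the arithmetic mean by the geometric mean, which gives Nash regret. Krishna et al. (2025) considered all power means with exponent $p\le1$. Throughout, $q=\max\{0,-p\}$, so a larger $q$ means stricter fairness.

Krishna et al. explore uniformly for a fixed time and then run UCB. The Welfarist-UCB algorithm of Sarkar, Pandey and Ray Chowdhury (2025) instead ends exploration by a data-adaptive rule, and has regret $\widetilde O(\sqrt{k^{q+1}/T})$. Its authors ask for lower bounds that formalize their "no free fairness" principle. For fully sequential algorithms, Sarkar, Dutta and Ray Chowdhury (2026) have since shown that the optimal rate is $\widetilde\Theta(\sqrt{k^{\max\{1,q\}}/T})$.

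These results do not isolate the value of the stopping rule, because all the algorithms eventually revise their choices after every user. We therefore allow only $B$ phases, each following a list of arms written at its start, and vary how a phase may end. In a clinical trial, the three options are interim analyses on fixed dates, analyses scheduled as the trial proceeds, and continuous monitoring. For average regret, Gao et al. (2019) showed that the first two options have essentially the same value. Under strict fairness, all three can differ.

| Phase ends | Exponent $\gamma$ | $\gamma=0$ exactly when | Regret for $B=3$, $p=-4$ |
|---|---|---|---|
| Fixed ($\mathsf F$) | $q+(N-2)(q-\frac12)_+$ | $q=0$ | $k^{2}\,T^{-3/7}$ |
| Announced ($\mathsf A$) | $\big(1+(q-3)N/2\big)_+$ | $q\le3-2^{2-B}$ | $k^{6/7}\,T^{-3/7}$ |
| Stopped ($\mathsf S$) | $(q-3N+4)_+$ | $q\le3\cdot2^{B-1}-4$ | $k^{3/7}\,T^{-3/7}$ |

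*Table 1. With $N=2^{B-1}$, the minimax regret is $\big(k^{\gamma}(k/T)^{N-1}\big)^{1/(2N-1)}$ up to logarithmic factors, for large $k$ and $T\ge k^{2+2Nq}$.*

Our contributions are as follows.

1. We prove the lower bounds in Table 1 for all randomized algorithms. The bound for stopping times uses a nested prior whose remaining uncertainty survives continuous monitoring.

2. We match all three bounds with one elimination algorithm and three ways of ending its phases. In the stopped model, only the first phase needs monitoring, as in Welfarist-UCB. This one stopping rule makes fairness free up to $q=2,8,20,44,\dots$ for $B=2,3,4,5,\dots$. Without it, the threshold never reaches $3$.

3. For every $p\ne-1$, we attain the optimal sequential rate with $O(\log\log T)$ fixed phases. At $p=-1$, fixed dates require $\Omega(\log k/\log\log T)$ phases, while one random date restores $O(\log\log T)$.

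Related work and the sources of our techniques are discussed in Appendix A.

## 2 Preliminaries

Let $T\ge k\ge2$. Arm $i$ yields independent $1$-sub-Gaussian rewards with mean $\mu_i\in[0,1]$. Individual rewards may be negative. We view the rewards of each arm as a tape that is read from left to right.

Let $i^*$ be a best arm and $\mu^*$ its mean. The *gap* of arm $i$ is $\mu^*-\mu_i$. Write $I_t$ for the arm pulled in round $t$, $T_i(t)$ for the number of pulls of $i$ by then, and $m_t=\mathbb E[\mu_{I_t}]$. The $p$-mean regret is
$$
\mathrm R_T^p=\mu^*-\Big(\frac1T\sum_{t=1}^Tm_t^p\Big)^{1/p}.
$$
At $p=0$ we use the geometric mean. For $p\le0$, the mean is zero if some $m_t=0$.

Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ rounds. A **$B$-phase algorithm** has stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_B=T$. At time $\tau_{j-1}$ it writes an $\mathcal F_{\tau_{j-1}}$-measurable list of arms for all remaining rounds. It follows this list until time $\tau_j$. We consider three nested classes.

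- **Fixed** ($\mathsf F$): every $\tau_j$ is deterministic. The lists may still be random.
- **Announced** ($\mathsf A$): $\tau_j$ is $\mathcal F_{\tau_{j-1}}$-measurable.
- **Stopped** ($\mathsf S$): there is no further restriction.

For $X\in\{\mathsf F,\mathsf A,\mathsf S\}$, let $\mathfrak R_X$ be the infimum, over $B$-phase algorithms of class $X$, of the worst-case value of $\mathrm R_T^p$.

**Remark 2.1.** A worst-case statement needs an upper bound on the means, since the first round alone can cost order $\mu^*/T$. All our lower bounds use Gaussian rewards of variance one.

We write $L=\log_2(2T)\ge2$ and $N=2^{B-1}$. The set $\mathcal X$ consists of the powers of two in $[1/k,1]$, so $|\mathcal X|\le L$. The notation $f\lesssim g$ means $f\le L^Cg$. The constant $C$ depends on $p$ and $B$ in Theorem 3.1, and only on $p$ in Theorem 3.2 and Lemmas 4.2 and B.2. For a target regret $\varepsilon$, we always put
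$$a=\varepsilon T,\qquad \alpha=a/k .$$

## 3 Algorithm and Results

Let $\widehat\mu_i$ be the empirical mean of arm $i$, and let $\xi_i=\sqrt{10L/T_i(t)}$ be its confidence radius. An unsampled arm has $\widehat\mu_i=0$ and $\xi_i=\infty$.

> **Algorithm 1 (Anchored elimination)**
>
> **Input:** $k$, $T$ and a rule for ending phases.
>
> 1. Draw $y$ uniformly from $\mathcal X$, and then a uniformly random *shortlist* $Q$ of $\lfloor yk\rfloor$ arms. Set $\mathcal A=[k]$.
> 2. In each round of a phase, draw the arm independently from
> $$\tfrac13\mathrm{Unif}(\mathcal A)+\tfrac13\mathrm{Unif}(\mathcal A\cap Q)+\tfrac13\mathrm{Unif}(\{\hat\imath\}).$$
> Replace any undefined component by $\mathrm{Unif}(\mathcal A)$.
> 3. When the phase ends, *update*. Compute $\ell=\max_{i\in\mathcal A}(\widehat\mu_i-\xi_i)$ and let the *anchor* $\hat\imath$ be a maximizer. Keep in $\mathcal A$ only the arms with $\widehat\mu_i+\xi_i\ge\ell$. Return to step 2.

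Put $G=8000L$ and $h(t)=\sum_{s\le t}1/|\mathcal A_s|\ge t/k$, where $\mathcal A_s$ is the active set in round $s$.

**Fixed and announced phases.** A *schedule* is a set of at most $B-1$ reals $s\ge1$. Phases end at the times $\min\{T,\lceil Gs\rceil\}$ and at $T$. We use a deterministic schedule for $\mathsf F$, and a schedule drawn at random before round one for $\mathsf A$. Both are given in Appendix B.3.

**Stopped phases.** Draw $x\in\mathcal X$ with probability proportional to $x$. This probability lies in $[x/2,x]$. After each round $t$ of the first phase, compute what an update would produce. End the phase as soon as
$$
t\ell\ge Ga,\qquad\text{or}\qquad t\ell\ge Gax^q\ \text{ and at most }xk\text{ arms would survive.}\tag{1}
$$
For $1\le j\le B-2$, phase $j+1$ has length $\lceil(a/x)\sqrt{Gh(\tau_j)}\rceil$. All phases are cut off at $T$, and the last one runs to $T$.

**Theorem 3.1 (Minimax regret with $B$ phases).** *Fix $p\le1$, $B\ge2$ and $X\in\{\mathsf F,\mathsf A,\mathsf S\}$. With $\gamma_X$ as in Table 1, put*
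$$
r_X=\Big(k^{\gamma_X}(k/T)^{N-1}\Big)^{1/(2N-1)},\qquad w=\sqrt{k^{q+1}/T}.
$$
*There is $k_0=k_0(p,B)$ such that:*

- *(a) $\mathfrak R_X\lesssim r_X+w$ for all $T\ge k\ge2$.*
- *(b) $\mathfrak R_X+w\gtrsim\min\{1,r_X\}$ for all $T\ge k\ge k_0$.*
- *(c) $r_X\lesssim\mathfrak R_X\lesssim r_X$ whenever $k\ge k_0$ and $T\ge k^{2+2Nq}$.*

**Remark 3.1 (Comparison with Welfarist-UCB).** Up to logarithmic factors, $w$ is the guarantee of Welfarist-UCB. The theorem therefore determines the minimax regret whenever $\min\{1,r_X\}$ exceeds that guarantee by a sufficiently large power of $L$.

**Remark 3.2 (Randomizing versus monitoring).** For $B=2$, a fixed exploration length gives regret $(k^{q+1}/T)^{1/3}$. A random length gives $(k^{\max\{1,q-1\}}/T)^{1/3}$, and a data-adaptive rule adds nothing more. For $B\ge3$, monitoring gains a further power of $k$ exactly when $q>3-2^{2-B}$. For $p\ge0$, neither device changes the rate. Some lower limit on $k$ is necessary: with two arms, one stopped exploration phase already gives average regret $O(T^{-1/2})$ (Garivier et al., 2016).

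**Theorem 3.2 (Phases needed for the sequential rate).** *Let $v=\sqrt{k^{\max\{1,q\}}/T}$.*

- *(a) If $p\ne-1$, then $O_p(\log L)$ fixed phases give regret $\lesssim v$.*
- *(b) If $p=-1$, then $O(\log L)$ announced phases give regret $\lesssim v$. Only one point of the schedule is random.*
- *(c) If $p=-1$ and $k\ge13$, then for every $B\ge1$,*
$$
\mathfrak R_{\mathsf F}\ge\frac{\min\{1,\;k^{1/(2B)}v\}}{240\sqrt L}.
$$
*Conversely, $B+O(\log L)$ fixed phases give regret $\lesssim k^{1/(2B)}v$.*

**Remark 3.3 (The harmonic mean is exceptional).** Take $T=k^C$ for a constant $C>\max\{1,q\}$. For each fixed $p\ne-1$, the optimal rate is attained up to logarithmic factors with $O(\log\log k)$ fixed phases. At $p=-1$, the number needed is $\Theta(\log k/\log\log k)$.

## 4 Proof Techniques

Both theorems rest on a description of fairness by deadlines. Up to logarithmic factors, regret $\varepsilon$ asks for cumulative regret at most $a$, and for expected reward $x\mu^*$ by time $ax^q/\mu^*$.

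**Lemma 4.1 (Deadlines are necessary).** *Suppose $\mathrm R_T^p\le\varepsilon$ on every instance.*

- *(a) On every instance, $\sum_t(\mu^*-m_t)\le a$.*
- *(b) Draw a random instance whose best mean always equals $\mu\ge2\varepsilon$, and let $0<x\le\frac12$. If $\mathbb E[\mu_{I_t}]\le x\mu$ in each of the first $t_0$ rounds, averaged over the instance, then $t_0\le2^{q+1}ax^q/\mu$.*

**Lemma 4.2 (Deadlines are sufficient).** *Let $\mu^*>0$ and $2\le K\lesssim1$. Then $\mathrm R_T^p\lesssim\varepsilon$ provided that:*

- *(i) $m_t\ge\mu^*/(Kk)$ for all $t$;*
- *(ii) $\sum_t(\mu^*-m_t)\le Ka$;*
- *(iii) for every $x\in\mathcal X$, we have $m_t\ge x\mu^*/K$ for all $t>Kax^q/\mu^*$.*

The exponents come from one identity. If $n_0=1$ and $n_j=\beta_j\sqrt{n_{j-1}}$ for $j\le B$, then
$$
n_B^N=\prod_{j=1}^B\beta_j^{2^{j-1}}.\tag{2}
$$
The weights $2^{j-1}$ sum to $2N-1$. Those with $2\le j\le B-1$ sum to $N-2$. Directly from the definitions, we also have
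$$
\varepsilon\ge r_X\iff\alpha^{2N-1}k^{-\gamma_X}\ge(T/k)^N,\tag{3}
$$
$$
w\le\varepsilon\le1\implies\alpha k^{-q}\ge1/\varepsilon\ge1.\tag{4}
$$

The rest of this section is informal. Complete proofs are in Appendix B.

### 4.1 Proof Sketch for Theorem 3.1

Think of $n_j$ as the number of samples per surviving arm after phase $j$. Gaps of size $n_j^{-1/2}$ are then unresolved, so the regret budget permits the multiplier $\beta_{j+1}=\alpha$. Reaching the horizon requires $n_B\ge T/k$. Fairness changes the multipliers.

**Fixed phases.** Every run must end its phases early enough to meet the deadlines. This gives $\beta_1=\alpha k^{-q}$ and $\beta_j=\alpha k^{-(q-1/2)_+}$ for $2\le j\le B-1$.

**Announced phases.** To reach expected reward $x\mu^*$, only an $x$-fraction of the runs must update early. These runs can afford regret $a/x$. Their multipliers are $\alpha/x$, except in the one shortened phase, where the multiplier is $\alpha x^q$. By choosing a small $\mu^*$, the adversary forces this to be phase $B-1$, which has weight $N/2$ in (2).

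**Stopped phases.** The learner can wait in phase one until it sees a positive mean. The shortened phase then has weight $1$. Moreover, an early stop is needed only if at most $xk$ arms are good. Later phases then sample only these arms, which raises their multipliers to $\alpha/x^2$. The last multiplier is $\alpha/x$, so the exponent of $x$ in (2) is $q-2(N-2)-N=q-3N+4$.

To prove that this cannot be improved, we give the arms independent hidden levels. Each list determines the order in which the undersampled arms will become well sampled. Either the phase ends while half of them are still undersampled, or it has paid for many suboptimal arms. This dichotomy holds for every stopping rule.

### 4.2 Proof Sketch for Theorem 3.2

Finding a unique good arm of mean $\mu$ with probability $x$ takes about $xk/\mu^2$ rounds. A fixed schedule should therefore meet every window
$$
\mathcal W(x,\mu)=\big[\,xk/\mu^2,\ ax^q/\mu\,\big],\qquad x\in[1/k,1],\ \mu\in[\varepsilon,1].
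$$
Take $\varepsilon=v$. For $q\ne1$, the windows widen polynomially away from one critical time, so a doubly exponential grid meets them all. For $q=1$, every window with $\mu=\varepsilon$ shrinks to a point, and these points fill $[\varepsilon^{-2},k\varepsilon^{-2}]$.

## 5 Conclusion

With a constant number of phases, enough arms and a long horizon, a data-adaptive stopping rule does not improve the rate of Nash regret. Under strict fairness it can save a power of $k$, and one such rule makes the range of free fairness grow exponentially in $B$. With $O(\log\log T)$ phases, fixed dates already attain the optimal rate, except for the harmonic mean.

Our bounds leave logarithmic gaps. For constant $B$, they also leave open the minimax rate at short horizons, where $r_X\lesssim w$.

# Appendix

## A Related Works

**Welfare in bandits.** Besides Welfarist-UCB, the closest work is Sarkar, Dutta and Ray Chowdhury (2026). We borrow their idea of protecting exploration with an anchor arm. Lemma 4.1(b) follows their use of Jensen's inequality over instances with one hidden good arm. Our random shortlist plays the role of their harmonic rank schedule, and resembles the brackets of Katz-Samuels and Jamieson (2020). Stopping on a lower confidence bound, as in (1), comes from Welfarist-UCB. The random threshold and the test on the number of survivors are added here. Ghosh (2026) studies a different, trajectory-wise objective.

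**Limited adaptivity.** Square-root grids and $O(\log\log T)$ phases for average regret appear in Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Gao et al. (2019). Successive elimination is due to Even-Dar et al. (2006). Our classes $\mathsf F$ and $\mathsf A$ are the static and adaptive grids of Gao et al. They allow gaps up to $\sqrt k$, so their power of $k$ differs from ours at $q=0$. Simchi-Levi and Xu (2019) allow data-dependent switching times but count changes of arm, which are free in our model. We know of no earlier minimax bounds for $p$-mean regret with few phases.

**Lower-bound techniques.** Our nested prior is in the spirit of round elimination (Agarwal et al., 2017). Changing measure on a prefix of one arm's rewards is standard. See Huang et al. (2026) for a related localized argument in batched bandits.

## B Missing Proofs

### B.1 Proofs of the Deadline Lemmas

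**Proof of Lemma 4.1.** Part (a) holds because a power mean with $p\le1$ is at most the arithmetic mean. It gives $t_0\mu/2\le a$, which is (b) for $q=0$.

Let $q>0$. On each instance, convexity of $z\mapsto(1-z)^{-q}$ on $[0,\frac12]$ gives
$$
\frac1T\sum_t(\mu/m_t)^q\le(1-\varepsilon/\mu)^{-q}\le1+2(2^q-1)\varepsilon/\mu .
$$
Every summand is at least $1$. Averaging over the instance and applying Jensen's inequality to the first $t_0$ summands yields $t_0(x^{-q}-1)\le2(2^q-1)a/\mu$. Finally, $x^{-q}-1\ge(1-2^{-q})x^{-q}$. ∎

**Proof of Lemma 4.2.** By monotonicity of power means, assume $p\le0$. Put $z_t=\mu^*/m_t\in[1,Kk]$ and $\phi(z)=\int_1^zs^{q-1}\,ds$. Let $\bar\phi$ be the average of the $\phi(z_t)$.

The welfare equals $\mu^*(1+q\bar\phi)^{-1/q}$, or $\mu^*e^{-\bar\phi}$ when $q=0$. Both are at least $\mu^*(1-\bar\phi)$. Hence $T\,\mathrm R_T^p\le\mu^*\sum_t\phi(z_t)$.

We have $\phi(z)\le z^q\ln z\le z^{q+1}(1-1/z)$. By (ii), the rounds with $z_t\le K$ contribute at most $K^{q+2}a$.

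Every other round satisfies $K/x<z_t\le2K/x$ for some $x\in\mathcal X$. By (iii), each $x$ accounts for at most $Kax^q/\mu^*$ such rounds. Together they contribute at most $LKa(2K)^q\ln(Kk)\lesssim a$. ∎

### B.2 The Good Event and Supporting Lemmas

Let $\pi_t$ be the distribution from which Algorithm 1 draws $I_t$, and put $W_i(t)=\sum_{s\le t}\pi_s(i)$. Let $\mathcal E$ be the event that, for all arms and rounds,
$$|\widehat\mu_i-\mu_i|\le\xi_i\qquad\text{and}\qquad T_i(t)\ge W_i(t)/2-5L .$$

Condition on the algorithm's initial draws, and reveal the per-round draws one at a time. By Hoeffding's inequality on each tape prefix, the first condition fails with probability at most $2kTe^{-5L}$. The process $e^{W_i(t)/2-T_i(t)}$ is a supermartingale, since $1-(1-e^{-1})z\le e^{-z/2}$ for $z\ge0$. By Ville's inequality, the second condition fails with probability at most $ke^{-5L}$. Thus $\mathcal E$ has conditional probability at least $1-T^{-3}$.

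**Lemma B.1.** *On $\mathcal E$, arm $i^*$ is always active and $\ell\le\mu^*$. For $\Delta\in(0,1]$, an update computed after round $t$ has the following properties.*

- *(a) If $h(t)\ge G/\Delta^2$, then $\ell\ge\mu^*-\Delta/2$ and all survivors have gap at most $\Delta/2$.*
- *(b) If $i^*\in Q$ and $t\ge G|Q|/\Delta^2$, then the anchor has gap at most $\Delta/2$.*

**Proof.** The first assertions follow from the confidence intervals. If $W_i(t)\ge G/(3\Delta^2)$, then $T_i(t)\ge W_i(t)/4$, and so $\xi_i\le\Delta/8$.

In both cases this applies to $i^*$, giving $\mu_{\hat\imath}\ge\ell\ge\mu^*-\Delta/4$. In case (a) it applies to every active arm, so each survivor has $\mu_i\ge\ell-2\xi_i\ge\mu^*-\Delta/2$. ∎

In all upper bounds we may assume $\sqrt{k/T}\le\varepsilon\le\mu^*\le1$. Indeed, our targets are at least $\sqrt{k/T}$, and the regret never exceeds $\mu^*$.

Since $m_t=\mathbb E\sum_i\pi_t(i)\mu_i$ and the means are non-negative, restricting to an event gives a lower bound on $m_t$. In particular $m_t\ge\mu^*/(6k)$, which is condition (i) of Lemma 4.2. The complement of $\mathcal E$ adds at most $1\le a$ to the cumulative regret.

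For $b\ge1$, call a schedule **$b$-safe** if it meets $[k/\Delta^2,\,b/\Delta]$ for every $\Delta\in[b/T,1]$.

**Lemma B.2.** *Let $1\le K\lesssim1$. Draw a schedule and a number $b\ge1$, independently of $y$ and $Q$, such that the schedule is $b$-safe and $\mathbb Eb\le Ka$. Suppose that for every $x\in\mathcal X$ and $\mu\in[\varepsilon,1]$, one of the following holds:*

1. *with probability at least $1/K$, the schedule meets $[xk/\mu^2,\,Kax^q/\mu]$;*
2. *with probability at least $x/K$, the schedule meets $[k/\mu^2,\,Kax^q/\mu]$.*

*Then Algorithm 1 has regret $\lesssim\varepsilon$.*

**Proof.** Work on $\mathcal E$. Let $\Delta\in[b/T,1]$ be a power of two. By safety and Lemma B.1(a), no arm with gap in $(\Delta/2,\Delta]$ is pulled after round $2Gb/\Delta$. These arms cost at most $2Gb$ in total. Arms not covered by any such $\Delta$ have gap at most $b/T$. The cumulative regret is therefore at most $3GLb$, which gives condition (ii).

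For condition (iii), take $\mu=\mu^*$ and $t>2GKax^q/\mu^*$. In case 1, the event $\{y=x,\ i^*\in Q\}$ has probability at least $x/(2L)$. If it occurs and the schedule meets the interval, the anchor has mean at least $\mu^*/2$ by Lemma B.1(b). Hence $m_t\ge x\mu^*/(24KL)$. In case 2, Lemma B.1(a) gives $m_t\ge x\mu^*/(4K)$. Now apply Lemma 4.2. ∎

In particular, a fixed schedule gives regret $\lesssim\varepsilon$ if it meets every window $\mathcal W(x,\mu)$ with its right endpoint doubled. The windows with $x=1$ make such a schedule $2a$-safe.

### B.3 Proof of Theorem 3.1(a)

Take $\varepsilon=\max\{r_X,w\}\le1$, so that (3) and (4) apply.

**Fixed phases.** Put $\bar q=\max\{q,\frac12\}$ and use the schedule
$$s_1=ak^{-q},\qquad s_j=ak^{-\bar q}\sqrt{s_{j-1}}\quad(2\le j\le B-1).$$
These points are at least $1$ by (4). The numbers $n_j=s_j/k$ have multipliers $\beta_1=\alpha k^{-q}$ and $\beta_j=\alpha k^{-(q-1/2)_+}$. With $\beta_B=\alpha$, equations (2) and (3) give $\alpha\sqrt{n_{B-1}}\ge T/k$. Equivalently, $s_{B-1}\ge k/\varepsilon^2$.

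Given a window $\mathcal W(x,\mu)$, let $j$ be the first index with $s_j\ge xk/\mu^2$. If $j=1$, then $s_1\le ax^q/\mu$. Otherwise, since $xk\ge1$,
$$s_j\le ak^{-\bar q}\sqrt{xk}/\mu\le ax^{\bar q}/\mu\le ax^q/\mu .$$
The schedule meets every window, so Lemma B.2 applies.

**Announced phases.** Draw $x\in\mathcal X$ with probability proportional to $x$. Independently, draw $\nu$ uniformly from $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap[\varepsilon,1]$.

Set $n_0=1$ and $n_j=(\alpha/x)\sqrt{n_{j-1}}$, with one exception. At the first $j_0\ge1$ for which this value is at least $\nu^{-2}$, replace it by its minimum with $\alpha x^q/\nu$. The schedule is $\{kn_1,\dots,kn_{B-1}\}$.

By (2) and (3), even the sequence with all multipliers $\alpha$ reaches $\varepsilon^{-2}$ by index $B-1$. Hence $j_0\le B-1$. By (4), $\alpha x^q/\nu\ge\nu^{-2}$, so
$$kn_{j_0}\in[k/\nu^2,\ ax^q/\nu].$$
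For each $\mu\in[\varepsilon,1]$, one value of $\nu$ lies in $(\mu/2,\mu]$. Case 2 of Lemma B.2 therefore holds with $K=2L$.

Since $n_{j_0-1}\le\nu^{-2}$, the exceptional multiplier lies in $[\alpha x^q,\alpha/x]$. Its weight in (2) is at most $N/2$. Thus
$$
n_B^N\ge(\alpha/x)^{2N-1}x^{(q+1)N/2}=\alpha^{2N-1}x^{1+(q-3)N/2}\ge(T/k)^N .
$$
With $b=a/x$, this says $n_{B-1}\ge(T/b)^2$. For $\Delta\in[b/T,1]$, the first $j\ge1$ with $n_j\ge\Delta^{-2}$ therefore satisfies $j\le B-1$ and $kn_j\le b/\Delta$. So the schedule is $b$-safe. Also $\mathbb Eb\le La$, and Lemma B.2 applies.

**Stopped phases.** Work on $\mathcal E$. By (4), $t\ge Gax^q/\mu^*$ implies $t/k\ge G/(\mu^*)^2$. At such times, Lemma B.1(a) shows that $\ell\ge\mu^*/2$ and that all survivors have mean at least $\mu^*/2$.

Since $\ell\le\mu^*$, rule (1) cannot fire earlier than this. Hence every arm pulled after phase one has mean at least $\mu^*/2$.

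*Condition (iii).* Fix $x\in\mathcal X$. If more than $xk$ arms have mean at least $\mu^*/2$, then $\pi_t$ has mean at least $x\mu^*/6$ in every round, whichever parameter was drawn. So $m_t\ge x\mu^*/12$.

Otherwise, a run that drew $x$ ends phase one by round $\lceil2Gax^q/\mu^*\rceil$. This draw has probability at least $x/2$, so $m_t\ge x\mu^*/8$ afterwards.

*Condition (ii).* Condition on the drawn $x$. Phase one ends by round $\lceil2Ga/\mu^*\rceil$ and costs at most $3Ga$.

While $\tau_j<T$, put $n_j=h(\tau_j)/G$, which is at least $\alpha x^q\ge1$. All gaps in phase $j+1$ are at most $\frac12n_j^{-1/2}$. Each intermediate phase therefore costs at most $Ga/x$.

Suppose the last phase is nonempty, and put $n_B=(\alpha/x)\sqrt{n_{B-1}}$. If the first clause of (1) fired, all multipliers are at least $\alpha$.

If the second clause fired, then $n_1\ge\alpha x^q$ and at most $xk$ arms remain. Thus $n_{j+1}\ge\alpha x^{-2}\sqrt{n_j}$ for $1\le j\le B-2$, and (2) gives $n_B^N\ge\alpha^{2N-1}x^{q-3N+4}$.

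In both cases, (3) gives $n_B\ge T/k$, so the last phase costs at most $a/x$. Averaging over $x$ bounds the cumulative regret by $(B+2)GLa+1$. Lemma 4.2 completes the proof. ∎

### B.4 Proof of Theorem 3.1(b) and (c)

Fix an algorithm, and let $\varepsilon$ be the maximum of $w$ and its worst-case regret. We may assume $\varepsilon\le\frac14$, so Lemma 4.1 and (4) apply. It suffices to prove
$$(T/k)^N\lesssim\alpha^{2N-1}k^{-\gamma_X}.\tag{5}$$

Put $\delta(n)=1/(10\sqrt{Ln})$. We use Lemma C.2 throughout. It says that shifting an arm's mean by $\delta(n)$ changes probabilities by at most a factor of two, plus $T^{-3}$, as long as only its first $n$ rewards matter.

#### Stopped phases

Let $\kappa_j=\frac14(18B)^{1-j}$ and $C_B=12B/\kappa_{B-1}$. For large $k$, choose any
$$\rho\in[\,C_B\ln k/k,\ 1/8\,],\qquad\text{and put }M=\rho k .$$
Then $e^{-\kappa_jM/4}$, $e^{-M/B}$ and $e^{-M/3}$ are all at most $k^{-3}$, for $j\le B-1$. With $C=\max\{2^{q+3},4B/\kappa_{B-1}\}$, define
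$$
s=2^{q+2}a(4\rho)^q,\qquad n_1=\frac{2s}k,\qquad\Delta_j=\delta(n_j),\qquad n_{j+1}=\frac{C\alpha}{\rho^2\Delta_j}.
$$
By (4), $1\le n_1\le n_2$. The recursion is monotone, so the $n_j$ are non-decreasing and the $\Delta_j\le\frac1{10}$ are non-increasing.

**The prior.** Give each arm an independent level $Z_i$. It is $0$ with probability $1-\rho$, and is otherwise uniform on $\{1,\dots,B-1\}$. The mean of the arm is
$$
\mu_i=\begin{cases}0,&Z_i=0,\\ \frac12-\Delta_{Z_i},&1\le Z_i\le B-2,\\ \frac12,&Z_i=B-1.\end{cases}
$$
Let $\mathcal H$ be the event that some arm has level $B-1$. Then $\mathbb P(\mathcal H^c)\le k^{-3}$. Define
$$
S_j=\{i:Z_i\ge j\},\qquad U_j=\{i\in S_j:T_i(\tau_j)\le n_j\},\qquad E_j=\{|U_j|\ge\kappa_jM\}.
$$

**Step 1: fairness forces an early stop.** We claim that $\mathbb P(\tau_1\le s)\ge2\rho$. Suppose not. Then $s<T$. The first list is independent of the levels, so for $t\le\lfloor s\rfloor+1$,
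$$\mathbb P(Z_{I_t}\ge1)\le\rho+\mathbb P(\tau_1<t)\le3\rho .$$
Hence $\mathbb E[\mu_{I_t}\mid\mathcal H]\le4\rho\cdot\frac12$. This contradicts Lemma 4.1(b) with $\mu=\frac12$ and $x=4\rho$.

At least $k/2$ arms occur at most $n_1$ times in the first list up to round $s$. This set is independent of the levels. By Chernoff's inequality, it contains at least $M/4$ arms of $S_1$, except with probability $k^{-3}$. Therefore $\mathbb P(E_1)\ge2\rho-k^{-3}$.

**Step 2: each phase leaves many arms undersampled.** We claim that for $1\le j\le B-2$,
$$\mathbb P(E_{j+1})\ge\mathbb P(E_j)-\rho/(2B).\tag{6}$$

Let $\mathcal G_j$ be generated by $\mathcal F_{\tau_j}$ and the values $\min\{Z_i,j\}$. Given the seed, the likelihood of the transcript up to $\tau_j$ is a product of Gaussian densities, times an indicator that does not depend on the levels. So, given $\mathcal G_j$, the levels of the arms in $S_j$ are independent. Each has a posterior on $\{j,\dots,B-1\}$ proportional to the likelihood of its own rewards.

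For $i\in U_j$, let $D_i$ be the sum of its rewards observed by time $\tau_j$, minus $T_i(\tau_j)/2$. Let $V_j\in\mathcal G_j$ be the event that $|D_i|\le4\sqrt{Ln_j}$ for all $i\in U_j$. The drift in $D_i$ has size at most $n_j\Delta_j\le\sqrt{Ln_j}$. The Gaussian maximal inequality therefore gives
$$\mathbb P(V_j^c)\le2ke^{-4.5L}\le k^{-3}.$$

For $0\le d\le\Delta_j$, the log-likelihood ratio of mean $\frac12-d$ against mean $\frac12$ is $-dD_i-d^2T_i(\tau_j)/2$. On $V_j$, its absolute value is at most $0.41$. Since $e^{0.82}<3$, each level in $\{j,\dots,B-1\}$ then has posterior probability at least $1/(3B)$, for every $i\in U_j$.

Order $U_j$ by the round in which list $j+1$, if followed to the end, would take the arm's count above $n_{j+1}$. Arms for which this never happens come last, in order of index. Split $U_j$ into an earlier half $U'$ and a later half $U''$. Both are $\mathcal G_j$-measurable, and on $E_j$ each has at least $\kappa_jM/3$ arms.

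On $E_j\cap V_j$, Chernoff's inequality shows that both of the following hold, except with conditional probability $2k^{-3}$:

- $U'$ contains at least $\kappa_{j+1}M$ arms of level exactly $j$;
- $U''$ contains at least $\kappa_{j+1}M$ arms of level above $j$.

Suppose both hold and $E_{j+1}$ fails. Then some arm of $U''$ has more than $n_{j+1}$ pulls at time $\tau_{j+1}$. By the ordering, so does every arm of $U'$. On $\mathcal H$, it follows that
$$\sum_t(\mu^*-\mu_{I_t})\ge\kappa_{j+1}Mn_{j+1}\Delta_j=\kappa_{j+1}Ca/\rho\ge4Ba/\rho .$$
By Lemma 4.1(a) and Markov's inequality, this has probability at most $\rho/(4B)$. The other exceptional events have total probability at most $4k^{-3}\le\rho/(4B)$. This proves (6).

**Step 3: the last phase misses a better arm.** Chernoff's inequality gives $\mathbb P(|S_1|>2M)\le k^{-3}$. With Steps 1 and 2, we get
$$\mathbb P\big(E_{B-1},\ |S_{B-1}|\le2M\big)\ge\rho.$$

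Given the levels, choose $J$ uniformly from $S_{B-1}$, independently of the run. Put
$$Y=\mathbf 1\{T_J(\tau_{B-1})\le n_{B-1},\ T_J(T)\le T/2\},\tag{7}$$
with $Y=0$ if $S_{B-1}$ is empty. At most one arm is pulled more than $T/2$ times. Hence
$$\mathbb EY\ge\rho\,\frac{\kappa_{B-1}M-1}{2M}\ge\frac{\kappa_{B-1}\rho}4 .$$

The last list is followed to the end, so $T_J(T)$ is determined at time $\tau_{B-1}$. Now raise the mean of $J$ by $\Delta_{B-1}$, and write $\mathbb E'$ for the new expectation. Lemma C.2, applied for each value of $(Z,J)$, gives $\mathbb E'Y\ge\kappa_{B-1}\rho/16$.

When $Y=1$, the gaps of the pulled arms sum to at least $\Delta_{B-1}T/2$. Lemma 4.1(a) therefore gives
$$T/k\lesssim(\alpha/\rho)\sqrt{n_{B-1}} .$$
Also $n_1\lesssim\alpha\rho^q$ and $n_{j+1}\lesssim\alpha\rho^{-2}\sqrt{n_j}$. By (2),
$$(T/k)^N\lesssim\alpha^{2N-1}\rho^{\,q-3N+4}.$$
Take $\rho=\frac18$ if $q\le3N-4$, and $\rho=C_B\ln k/k$ otherwise. This proves (5) for $\mathsf S$.

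#### Announced phases

If $\gamma_{\mathsf A}=0$, the bound for $\mathsf S$ suffices. Assume $\gamma_{\mathsf A}>0$.

Let $J$ be uniform on $[k]$. Under $\mathbb P^\mu$, arm $J$ has mean $\mu$ and all other arms have mean zero. Under $\mathbb P^0$, the index $J$ is independent of the run.

**Step 1: the first $B-2$ phases rarely sample $J$ heavily.** Put $n_0=1$ and $n_{j+1}=a/\delta(n_j)$ for $0\le j\le B-3$. Let $\theta_j=\mathbb P^0(T_J(\tau_j)>n_j)$, so $\theta_0=0$.

Let $\Omega_j$ be the event that at least half of the arms have $T_i(\tau_j)\le n_j$. Markov's inequality gives $\mathbb P^0(\Omega_j^c)\le2\theta_j$. Consider
$$Y_j=\mathbf 1\{T_J(\tau_j)\le n_j\}\,\big(\tau_{j+1}-T_J(\tau_{j+1})\big).$$
Because $\tau_{j+1}$ is announced, the second factor is determined at time $\tau_j$. So Lemma C.2 applies to $Y_j/T$.

Lemma 4.1(a) gives $\mathbb E^{\delta(n_j)}Y_j\le n_{j+1}$, and hence $\mathbb E^0Y_j\le3n_{j+1}$. On $\Omega_j$, the average of $Y_j$ over $J$ is at least $(\frac12-\frac1k)\tau_{j+1}\ge\tau_{j+1}/4$. Thus
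$$\mathbb E^0[\tau_{j+1}\mathbf 1_{\Omega_j}]\le12n_{j+1}.$$

At most $\tau_{j+1}/n_{j+1}$ arms have more than $n_{j+1}$ pulls at time $\tau_{j+1}$. Therefore $\theta_{j+1}\le2\theta_j+12/k$, and so $\theta_{B-2}\le6N/k$.

**Step 2: phase $B-1$ must sometimes be short.** Set
$$\mu=\delta(n_{B-2}),\qquad x=\frac{12N+5}k\le\frac12,\qquad s=\frac{2^{q+1}ax^q}{\mu},\qquad n_{B-1}=\frac{2s}k\ge1 .$$
We claim that
$$T/k\lesssim\alpha k\sqrt{n_{B-1}}.\tag{8}$$
If $\mu<2\varepsilon$, then (4) gives $n_{B-1}\ge\varepsilon^{-2}$, and (8) follows. So assume $\mu\ge2\varepsilon$.

The event $\{I_t=J\}$ is contained in
$$\{T_J(\tau_{B-2})>n_{B-2}\}\cup\{\tau_{B-1}<t\}\cup\{\tau_{B-1}\ge t,\ I_t=J\}.$$
The last two events are determined at time $\tau_{B-2}$. Lemma C.2 applies to the union and gives
$$\mathbb P^\mu(I_t=J)\le\frac{12N+3}k+2\,\mathbb P^0(\tau_{B-1}<t).$$
If $\mathbb P^0(\tau_{B-1}\le s)<1/k$, then $s<T$ and the right side is at most $x$ for all $t\le\lfloor s\rfloor+1$. This contradicts Lemma 4.1(b). Hence $\mathbb P^0(\tau_{B-1}\le s)\ge1/k$.

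**Step 3: the last phase.** When $\tau_{B-1}\le s$, at least half of the arms have $T_i(\tau_{B-1})\le n_{B-1}$. The variable $Y$ defined by (7) thus has $\mathbb E^0Y\ge1/(4k)$.

Lemma C.2 gives $\mathbb E^{\delta(n_{B-1})}Y\ge1/(16k)$. By Lemma 4.1(a), $a\ge\delta(n_{B-1})T/(32k)$, which is (8).

All multipliers are $\lesssim\alpha k$, and $\beta_{B-1}\lesssim\alpha k^{-q}$. By (2),
$$(T/k)^N\lesssim\alpha^{2N-1}k^{2N-1-(q+1)N/2}=\alpha^{2N-1}k^{-\gamma_{\mathsf A}} .$$

#### Fixed phases

Keep the notation $\mathbb P^\mu$. For $n\ge1$ and $t\le\tau_{j+1}$, the event $\{T_J(\tau_j)>n\}\cup\{I_t=J\}$ has $\mathbb P^0$-probability at most $\tau_j/(kn)+1/k$. Lemma C.2 gives
$$\mathbb P^{\delta(n)}(I_t=J)\le\frac{3+2\tau_j/n}k .\tag{9}$$

Let $K=60\cdot10^q\sqrt L$, and suppose $\tau_j\le s$ with $s\ge k$. Taking $n=8s/k$ makes (9) at most $\frac12$, so Lemma 4.1(a) gives
$$\tau_{j+1}\le Ka\sqrt{s/k}.\tag{10}$$
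Taking $n=s$ makes (9) at most $5/k$, so Lemma 4.1(b) gives
$$\tau_{j+1}\le Kak^{-q}\sqrt s\qquad\text{if }\delta(s)\ge2\varepsilon.\tag{11}$$

Define $s_1=Kak^{-q}$ and $s_{j+1}=Kak^{-\bar q}\sqrt{s_j}$, where $\bar q=\max\{q,\frac12\}$. By (4), $k\le s_1\le s_2\le\cdots$. In phase one, $\mathbb P^1(I_t=J)=1/k$, so Lemma 4.1(b) gives $\tau_1\le s_1$.

We claim that $T\le Ka\sqrt{s_{B-1}/k}$. Suppose first that $q>\frac12$ and $\delta(s_j)<2\varepsilon$ for some $j\le B-2$. Then $s_{B-1}\ge s_{j+1}\ge Tk^{-q}\ge k/\varepsilon^2$, and the claim follows.

Otherwise, induction gives $\tau_j\le s_j$ for all $j\le B-1$, using (10) if $q\le\frac12$ and (11) if $q>\frac12$. One more use of (10) proves the claim.

Applying (2) to $n_j=s_j/k$ now gives (5) for $\mathsf F$. This completes part (b).

#### Part (c)

Let $T\ge k^{2+2Nq}$. Since $\gamma_X\le(N-1)q$, we have $r_X\le1$. Moreover,
$$(r_X/w)^{2(2N-1)}\ge T/k^{1+(2N-1)q}\ge T^{1/(2N)} .$$
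For large $k_0$, the term $w$ can therefore be absorbed in both (a) and (b). ∎

### B.5 Proof of Theorem 3.2

**A grid.** For $u_0\in[1,T]$ and $\eta\in(0,\frac12]$, let $\Gamma(u_0,\eta)$ consist of the points $u_02^z\ge1$ with
$$z\in\{0\}\cup\{\pm(1+\eta)^i:0\le i\le\lceil\log_{1+\eta}L\rceil\}.$$
It has $O(\eta^{-1}\log L)$ points.

These exponents meet every interval $[z,z+\eta|z|+1]$ with $|z|\le L$. For $|z|\le1$, use $0$ or $1$. Otherwise, use the first exponent at or above $z$. Hence, for $u\in[1,T]$,
$$\log_2\lambda\ge\eta\,|\log_2(u/u_0)|\implies\Gamma(u_0,\eta)\text{ meets }[u,2\lambda u].\tag{12}$$

Write $\mathcal W(x,\mu)=[u,\lambda u]$ and $g=\mu/\varepsilon\ge1$. Then
$$u=\frac{xk}{g^2\varepsilon^2}\in[1,T],\qquad\lambda=g\,x^{q-1}\,\frac{\varepsilon^2T}k .$$

**Part (a).** Take $\varepsilon=v$ and $\eta=\min\{\frac12,|q-1|\}$.

- If $q<1$, put $u_0=k/\varepsilon^2$. Then $u/u_0=x/g^2$ and $\lambda=gx^{q-1}$.
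- If $q>1$, put $u_0=1/\varepsilon^2$. Then $u/u_0=xk/g^2$ and $\lambda=g(xk)^{q-1}$.

In both cases the hypothesis of (12) holds for every window. Lemma B.2 applies to $\Gamma(u_0,\eta)$.

**Part (b).** Take $\varepsilon=v$, so $\lambda=g$. By (12), $\Gamma(k/\varepsilon^2,\frac12)$ meets every doubled window with $x=1$. It is therefore $2a$-safe.

Add one uniformly random power of two from $[1,2T]$. It lands in any given $[u,2u]$ with probability at least $1/(L+1)$. So case 1 of Lemma B.2 holds.

**Part (c), upper bound.** Take $\varepsilon=k^{1/(2B)}v$, so $\lambda=gk^{1/B}$. If $u<\varepsilon^{-2}$, then $g^{-2}\le u\varepsilon^2<1$, and (12) applies to $\Gamma(\varepsilon^{-2},\frac12)$.

Otherwise $u\in[\varepsilon^{-2},k\varepsilon^{-2}]$, and the window contains one of the points $k^{i/B}\varepsilon^{-2}$ with $0\le i\le B$. Apply Lemma B.2 to the union of these two sets.

**Part (c), lower bound.** Let $\varepsilon>0$ bound the worst-case regret of an algorithm with $B$ fixed phases. We may assume $\varepsilon\le1/(20\sqrt L)$. Put
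$$n=\frac1{400L\varepsilon^2}\ge1,\qquad u_j=3+\frac{2\tau_j}n,\qquad z=\frac{4T}{kn}.$$
Then $\delta(n)=2\varepsilon$. If $u_j/k\le\frac12$, then (9) and Lemma 4.1(b) give $\tau_{j+1}\le2Tu_j/k$. This inequality is trivial if $u_j/k>\frac12$. Hence
$$u_0=3,\qquad u_{j+1}\le3+zu_j\le(1+z)u_j .$$

If $z\le\frac12$, then all $u_j\le6$. This gives $T=\tau_B\le12T/k$, which is false for $k\ge13$. So $z>\frac12$, and
$$k/4\le kz/2\le u_B\le3(3z)^B.$$
Thus $z\ge k^{1/B}/36$. Since $z=1600L\varepsilon^2T/k$, we obtain $\varepsilon\ge k^{1/(2B)}v/(240\sqrt L)$. ∎

## C Auxiliary Lemmas

**Lemma C.1 (Standard inequalities).**

- *(Hoeffding) The average of $n$ independent $1$-sub-Gaussian variables deviates from its mean by more than $z$ with probability at most $2e^{-nz^2/2}$.*
- *(Chernoff) A sum of independent Bernoulli variables with total mean $m$ is at most $m/2$ with probability at most $e^{-m/8}$. It is at least $2m$ with probability at most $e^{-m/3}$.*
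- *(Ville) A non-negative supermartingale started at $1$ ever reaches $z$ with probability at most $1/z$.*
- *(Gaussian maximal inequality) A standard Gaussian random walk leaves $[-z,z]$ within $n$ steps with probability at most $2e^{-z^2/(2n)}$.*

**Lemma C.2 (Change of measure on a prefix).** *Let $\mathbb P$ and $\mathbb P'$ be unit-variance Gaussian instances that differ only in the mean of arm $i$, by at most $\delta(n)=1/(10\sqrt{Ln})$. Let $\tau$ be a stopping time. Let $Y\in[0,1]$ be $\mathcal F_\tau$-measurable and constant on $\{T_i(\tau)>n\}$. Then*
$$\mathbb E'Y\le2\,\mathbb EY+T^{-3},$$
*and the same holds with the two instances exchanged.*

**Proof.** Run the algorithm until time $\tau$, or until it requests entry $\lfloor n\rfloor+1$ of tape $i$, whichever comes first. This determines $Y$. So $Y$ is a function of the seed, the other tapes and the first $\lfloor n\rfloor$ entries of tape $i$.

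Let $\Lambda$ be the likelihood ratio $d\mathbb P'/d\mathbb P$ of these data. Under $\mathbb P'$, $\ln\Lambda$ is Gaussian with mean $V/2$ and variance $V$, where $V\le1/(100L)$. Hence $\mathbb P'(\Lambda>2)\le e^{-20L}\le T^{-3}$. Finally,
$$\mathbb E'Y\le\mathbb E\big[\Lambda Y\mathbf 1\{\Lambda\le2\}\big]+\mathbb P'(\Lambda>2)\le2\,\mathbb EY+T^{-3}.\qquad∎$$
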